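# What *Collapse-Proof* Embeddings Learn: Frozen Random Dictionaries and the Ising Model

Claude

*Autonomous unpublished manuscript*

## Abstract

*CPLearn* avoids collapse in self-supervised learning by aligning embeddings with a frozen dictionary of $c$ random codes in $\{\pm1\}^f$. Its theory does not say which cluster receives which code, although this choice decides what the embedding knows about the data. We determine the best choice when $c=e^{(R+o(1))f}$. Our main tool is a necessary and sufficient condition for a random dictionary to be permutable into $f$ independent samples of a given local random field. It yields the optimal loss on hyperfinite augmentation graphs, and to leading order in small $R$ on every graph of bounded degree. On regular locally tree-like graphs, in an explicit range of rates, every near-optimal embedding consists of Ising samples at a temperature fixed by $R$. Linear probing then has a sharp threshold at the Curie point. Below it, the embeddings are balanced and white, yet the best linear probe has chance-level loss. Above it, this loss falls to zero along an explicit curve.

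## 1 Introduction

Non-contrastive self-supervised learning (SSL) must make two views of an input agree without sending all inputs to the same place. Sansone, Lebailly and Tuytelaars (2024) do this with a frozen dictionary of random bipolar codes. For $c=f$ orthogonal codes and perfect invariance, they show that the embeddings of their method, *CPLearn*, align with the codes and use them equally often. They extend this to $c\gg f$ informally, by quasi-orthogonality. They also observe that larger dictionaries generalize better, and relate generalization to the rank of the embeddings.

This leaves open whether a collapse-proof embedding is useful. There are $c!$ ways to assign $c$ clusters to $c$ codes, and all have the same covariance. With orthogonal codes they also have the same loss. With random codes and overlapping augmentations, the loss favors assignments that give related clusters accidentally correlated codes. What is learned therefore comes from the small correlations that quasi-orthogonality neglects.

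Our contributions are:

- **A shuffling theorem.** We characterize the centered local random fields that can be produced by permuting a random dictionary. The field may live on a connected expander.
- **The optimal loss.** We bound it by a convex entropy program, which is exact on hyperfinite graphs. For small rates we find its leading term on every graph of bounded degree.
- **The optimal embedding.** On regular locally tree-like graphs, its coordinates are Ising samples. Enlarging the dictionary lowers the temperature.
- **A threshold for generalization.** We compute the loss of the best linear probe across its whole transition. The transition starts at a dictionary size exponential in $f$.

We review related work in §2, state the results and their scope in §3, and conclude in §4. The appendices contain the proofs.

## 2 Related Work

**Theory of SSL.** Augmentation graphs connect several SSL objectives to spectral embeddings (HaoChen et al., 2021; Balestriero and LeCun, 2022). There the embedding vectors are free, whereas here they form a prescribed random set. Saunshi et al. (2022) use permutations to show that some minimizers fail downstream when augmentations do not overlap. Our results allow overlap and concern all near-minimizers. Learned assignments to random targets go back to Bojanowski and Joulin (2017), and index assignment is a classical problem in quantization (Zeger and Gersho, 1990). Blatt et al. (1996) cluster data by deliberately placing a spin model on a similarity graph. In our setting the spin model is a consequence of the loss.

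**Random assignments and shuffled data.** Du et al. (2023) find the maximal overlap of two independent Erdős–Rényi graphs, and Frankston et al. (2021) give general thresholds for spanning subgraphs. These results use host graphs with independent edges, while our $\binom c2$ inner products are generated by only $O(c\log c)$ bits. Han and Niles-Weed (2024) study shuffles of independent variables.

The closest work is on database alignment (Cullina et al., 2018; Dai et al., 2019) and its extensions to several views (Wee et al., 2026; arXiv:2612.35029). The last paper uses a partition functional of the same type as ours, which is familiar from Csiszár and Narayan (2004). In these models the hidden structure consists of independent tuples. Theorem 1 treats rows that are all linked in one dependent field.

**Borrowed ideas.** Lemma 5 adapts density restoration (Göös et al., 2017). Lemma 6 hides a few entries in noise, in the spirit of the privacy blanket (Balle et al., 2019). Lemma 3 is a discrete form of an argument of Otto and Villani (2000). Our treatment of Ising phases follows Dembo and Montanari (2010) and Montanari et al. (2012).

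## 3 Method and Properties

**Notation.** Logarithms are natural. We write $\mathsf H$ for entropy, $\mathsf I$ for mutual information, $\mathsf h$ for binary entropy, and $U$ for the uniform law on any array of signs. Put $\phi(x)=\log2-\mathsf h\big(\frac{1+x}2\big)$. The distance $\bar d$ between two random arrays is the least expected fraction of differing entries over all couplings. All limits are taken with
$$f\to\infty,\qquad \frac{\log c}{f}\to R\in(0,\log 2).$$
We call $R$ the *rate*.

**Overview of the setting.** The dictionary $\mathbf W\in\{\pm1\}^{c\times f}$ is uniform, with rows $\mathbf w_j$. The data form a set $V$ of $c$ equally likely clusters, fixed independently of $\mathbf W$. Two views of one input fall in clusters $u$ and $v$ with probability $A_{uv}/c$. Thus $\mathbf A$ is symmetric and doubly stochastic. Its off-diagonal support is the *augmentation graph* $G$, whose degrees are at most a constant $d$.

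For embeddings $\mathbf H$ with rows $\mathbf h_v$, let $\mathbf p_v=\mathrm{Softmax}(\mathbf W\mathbf h_v/\tau)$. With a uniform prior $\mathbf q$, the *CPLearn* loss is
$$\mathcal L(\mathbf H)=\frac\beta c\sum_{u,v}A_{uv}\,CE(\mathbf p_u,\mathbf p_v)+CE\Big(\mathbf q,\frac1c\sum_v\mathbf p_v\Big).$$
We call $\mathbf H$ *collapse-proof* if it is aligned with the codes and uses them equally often. That is, $\mathbf H=\mathbf W_\pi$ has rows $\mathbf w_{\pi(v)}$ for a bijection $\pi:V\to[c]$. We minimize $\mathcal L$ over these embeddings.

### 3.1 Minima of the Loss Function

Define the agreement and its maximum by
$$\mathrm{agr}(\mathbf H)=\frac1{cf}\sum_{u\ne v}A_{uv}\langle\mathbf h_u,\mathbf h_v\rangle,\qquad \mathrm{agr}^*=\max_\pi\mathrm{agr}(\mathbf W_\pi).$$

**Lemma 1 (Reduction).** *Fix $\tau$ with $1+e^{-2/\tau}<2e^{-R}$. Uniformly in $\pi$,*
$$\mathcal L(\mathbf W_\pi)=C(\mathbf W)-\frac{\beta f}{\tau}\big(\mathrm{agr}(\mathbf W_\pi)+o_P(1)\big),$$
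*where $C(\mathbf W)$ does not depend on $\pi$.*

*Proof.* The prior term, the sum of the softmax log-normalizers and $\sum_uA_{uu}\|\mathbf h_u\|^2$ do not depend on $\pi$. The rest of $CE(\mathbf p_u,\mathbf p_v)$ is $-\langle\sum_jp_{uj}\mathbf w_j,\mathbf h_v\rangle/\tau$. Replacing the sum by $\mathbf h_u$ changes it by at most $2f(1-p_{u,\pi(u)})/\tau$. The average of $1-p_{u,\pi(u)}$ does not depend on $\pi$, and its expectation is at most $c\,((1+e^{-2/\tau})/2)^f\to0$. ∎

Accordingly, a *near-minimizer* is any choice $\pi=\pi(\mathbf W)$ with $\mathbb E[\mathrm{agr}^*-\mathrm{agr}(\mathbf W_\pi)]\to0$.

To find near-minimizers, we ask which matrices can be obtained by permuting $\mathbf W$ at all. We say that the dictionary *can be shuffled into* a random matrix $\mathbf X$ if, under some coupling and for some random $\pi$, the matrices $\mathbf W_\pi$ and $\mathbf X$ differ in $o(cf)$ entries in expectation.

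A *field* is a law $\nu$ of spins $s\in\{\pm1\}^V$, one law for each $c$.

- It is *centered* if all spins have mean zero.
- It is *$\Delta$-local* if there are independent random *sources* such that each spin is a function of at most $\Delta$ sources and each source feeds at most $\Delta$ spins.
- It is *local* if, for every $\epsilon>0$, there is a $\Delta$ such that $\nu$ is within $\bar d$-distance $\epsilon$ of a $\Delta$-local field for all large $c$.

The total correlation of a set and the *excess* of a field are
$$\mathrm{TC}_\nu(S)=\sum_{v\in S}\mathsf H(s_v)-\mathsf H(s_S),\qquad \mathrm{ex}_r(\nu)=\max_{\mathcal P}\sum_{S\in\mathcal P}\big[\mathrm{TC}_\nu(S)-r(|S|-1)\big],$$
where $\mathcal P$ ranges over partitions of $V$. Singletons contribute zero, so the excess is nonnegative.

**Theorem 1 (Shuffling).** *Let $\nu$ be a centered local field, and let $\mathbf X$ have $f$ independent columns with law $\nu$. The dictionary can be shuffled into $\mathbf X$ if and only if $\mathrm{ex}_R(\nu)=o(c)$.*

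Each choice of a code supplies $\log c$ nats, or $R$ nats per coordinate. Each group of clusters loses one such choice because all codes must be used. The theorem says that this count is the only obstruction. We prove it in Appendices B and C.

It suggests the convex program
$$\Phi(\mathbf A,R)=\max\Big\{\frac1c\sum_{u\ne v}A_{uv}\,\mathbb E_\nu s_us_v\ :\ \nu\text{ centered},\ \mathrm{ex}_R(\nu)=0\Big\}.$$
Also let $\Gamma(\mathbf A)$ be the maximum of $\frac1c\sum_{u\neq v}A_{uv}\sqrt{x_{uv}}$ over the forest polytope of $G$. This is the set of edge weights $x\ge0$ with $\sum_{e\subseteq S}x_e\le|S|-1$ for all nonempty $S$. We prove in Appendix D that

**Corollary 1 (Optimal value).**

1. *For every $\mathbf A$, $\mathrm{agr}^*\le\Phi(\mathbf A,R)+o_P(1)$.*
2. *Equality holds up to $o_P(1)$ if $G$ is hyperfinite, that is, if for every $\epsilon>0$ one can delete $\epsilon c$ edges and leave components of size $O_\epsilon(1)$.*
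3. *For every $\mathbf A$, $\big|\mathrm{agr}^*-\sqrt{2R}\,\Gamma(\mathbf A)\big|\le C_dR+o_P(1)$, where $C_d$ depends only on $d$.*

Part 2 covers lattices and other low-dimensional geometries. Part 3 covers the quasi-orthogonal regime, in which $R$ is small.

### 3.2 Properties of the Embeddings

Now let $G$ be $d$-regular with $d\ge3$. Let it be *locally tree-like*: for each $k$, all but $o(c)$ balls of radius $k$ are trees. Random regular graphs are an example. Set $A_{uv}=\alpha/d$ on edges, with $\alpha\in(0,1]$ fixed.

The Ising model at inverse temperature $\theta$ and field $B$ has weights $\exp(\theta\sum_{uv\in G}s_us_v+B\sum_vs_v)$. Let $\nu_+$ be its zero-field plus state on the $d$-regular tree. With $\lambda=\tanh\theta$, the magnetization and edge correlation of $\nu_+$ are
$$m=\tanh\big(d\operatorname{artanh}(\lambda z)\big),\qquad \rho=\frac{\lambda+z^2}{1+\lambda z^2},$$
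where $z$ is the largest solution of $z=\tanh((d-1)\operatorname{artanh}(\lambda z))$. We choose $\theta$ by
$$R=\frac d2\Big(\theta\rho(\theta)-\int_0^\theta\rho(\theta')\,d\theta'\Big).\tag{1}$$
The right side increases continuously from $0$ to $\log2$. The Curie point $\lambda=1/(d-1)$ corresponds to the rate
$$R_*=\frac d2\,\phi\Big(\frac1{d-1}\Big),$$
and $m>0$ exactly when $R>R_*$.

The *plus phase* $\nu^+$ on $G$ is the Ising model with $B\downarrow0$ so slowly that its mean magnetization tends to $m$. We take $B=0$ if $m=0$. We work under either of two assumptions.

- **(a)** $R\le R_*$.
- **(b)** $G$ is a disjoint union of $K$ *classes* of equal size, with edge expansion bounded away from zero. Moreover, $\log K/f\to\kappa$ with $\phi(m)\le\kappa<R$.

**Theorem 2 (Embedding).** *Under (a) or (b), $\mathrm{agr}^*\to\alpha\rho$ in probability. For every near-minimizer there is a random sign matrix $\mathbf \Xi$ such that*
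$$\bar d\big(\mathbf \Xi\odot\mathbf W_\pi,\ (\nu^+)^{\otimes f}\big)\to0 .$$
*Under (a), all entries of $\mathbf\Xi$ equal $1$. Under (b), its rows are constant on each class.*

So the coordinates of the embedding are independent Ising samples, up to one sign per class and coordinate and a vanishing fraction of entries. The proof is in Appendices E and F. The theorem has two consequences.

**Corollary 2 (Covariance and adjacency).** *Every collapse-proof embedding satisfies $\|\mathbf H^T\mathbf H/c-\mathbf I\|_F\to0$ in probability. Under (a) or (b), for a near-minimizer and fixed $k$, all but $o_P(c)$ pairs at distance $k$ have $\langle\mathbf h_u,\mathbf h_v\rangle/f$ within $o(1)$ of the correlation of $\nu_+$ at distance $k$. Under (a), this correlation is $\lambda^k$.*

*Proof.* We have $\mathbf H^T\mathbf H=\mathbf W^T\mathbf W$ and $\mathbb E\|\mathbf W^T\mathbf W/c-\mathbf I\|_F^2\le f^2/c$. For the second claim, the signs cancel within a class. Apply Theorem 2, the local convergence in Lemma 7, and the law of large numbers over columns. ∎

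For labels $y:V\to[K]$, the loss of the best linear probe is
$$\mathcal L_{\rm lin}(\mathbf H)=\inf_{\mathbf M,\mathbf b}\ -\frac1c\sum_v\log\mathrm{Softmax}(\mathbf M\mathbf h_v+\mathbf b)_{y(v)}.$$
The weights are unrestricted, and chance level is $\log K$. We prove in Appendix G that

**Corollary 3 (Linear probing).** *Let $\log K/f\to\kappa\in(0,R)$. Under (a), let $y$ be any fixed balanced labeling. Under (b), let $y$ be the class. Every near-minimizer satisfies*
$$\frac{\mathcal L_{\rm lin}(\mathbf W_\pi)}{\log K}\ \longrightarrow\ 1-\frac{\phi(m)}{\kappa}\qquad\text{in probability.}$$

Fix $\kappa<R_*$ and increase the rate. The limit equals $1$ up to $R_*$. It then decreases continuously and reaches $0$ when $\phi(m)=\kappa$. The covariance is white throughout, so no test of rank or decorrelation detects this transition.

### 3.3 Practical Considerations

In the model of §3.2, a linear probe gains a positive fraction of the label information only once $c$ exceeds $e^{R_*f}$. The threshold behaves like $1/(4d)$ for large $d$:

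| $d$ | 3 | 4 | 6 | 10 | 20 |
|---|---|---|---|---|---|
| $R_*$ | 0.196 | 0.113 | 0.060 | 0.031 | 0.014 |

Larger dictionaries raise the rate, and richer augmentations lower the threshold. Increasing $f$ at fixed $c$ makes the codes more nearly orthogonal but lowers the rate. For scale, the setting $c=16384$, $f=128$ of Sansone et al. has rate $0.076$, and its temperature satisfies the condition of Lemma 1.

Our results are asymptotic and concern probes on the embeddings. We do not claim that gradient training, or the unconstrained minimizer under overlapping augmentations, is collapse-proof in the sense above. A trained network may do better by departing from the codes. The proofs give no efficient algorithm for the optimal assignment, and the range $\phi(m)>\kappa$ remains open.

## 4 Conclusions

A frozen random dictionary gives each cluster a budget of $\log c$ nats, and Theorem 1 describes exactly which local structures this budget can buy. On tree-like augmentation graphs, the invariance loss spends it on an Ising model. Classes become linearly accessible when that model magnetizes. Natural next questions are whether efficient training reaches the same threshold and what happens on graphs of unbounded degree.

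## A Preliminaries

We use four standard facts.

- Relative entropy is convex, and it is superadditive when the reference law is a product.
- Total correlation is supermodular and adds over independent parts. In any order, $\mathrm{TC}(S)$ is the sum of the mutual informations between each spin and its predecessors in $S$.
- For a law $\mu$ on $N$ signs, $\bar d(\mu,U)\le\sqrt{KL(\mu\|U)/(2N)}$ (Marton, 1986).
- If $\bar d(\nu,\nu')\le\epsilon\le\frac12$, then Fano's inequality gives, for every partition,
$$\sum_{S\in\mathcal P}|\mathrm{TC}_\nu(S)-\mathrm{TC}_{\nu'}(S)|\le2c\,\mathsf h(\epsilon).\tag{2}$$

**Lemma 2 (Repair).** *Let $r>0$ and $0<\eta<\frac12$. Every field $\nu$ has a set $F$ of at most $2\,\mathrm{ex}_r(\nu)/(\eta r)$ vertices with the following property. Replace the spins in $F$ by independent spins with the same means, and then flip every spin independently with probability $\eta$. The resulting field satisfies*
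$$\mathrm{TC}(S)\le(1-\eta-2\eta^2)\,r\,(|S|-1)\quad\text{for all nonempty }S.$$

*Proof.* Let $F$ be the union of a maximal disjoint family of nonempty sets with $\mathrm{TC}_\nu(S)>(1+\eta)r(|S|-1)$. Each has at least two elements and contributes at least $\eta r|S|/2$ to the excess. This bounds $|F|$. After the replacement, $S$ has total correlation $\mathrm{TC}_\nu(S\setminus F)$, which is at most $(1+\eta)r(|S|-1)$ by maximality.

A flip with probability $\eta$ is a replacement by a fair sign with probability $2\eta$. By data processing, it multiplies each mutual information in the chain rule by at most $1-2\eta$. ∎

*Heat-bath dynamics* resamples each spin at rate one from its conditional law. For ferromagnetic models it preserves stochastic order. On graphs of bounded degree, its state at a fixed time from a deterministic start is a local field. Indeed, take the clocks and update variables at each vertex as one source, and compute each spin from a ball of radius $D$. The error probability tends to zero as $D\to\infty$, uniformly in the graph.

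**Lemma 3 (Slow motion).** *Let $P_t$ be heat-bath dynamics for a positive law $\nu$ on $N$ spins. Then $\bar d(\mu,\mu P_t)\le\sqrt{t\,KL(\mu\|\nu)/(2N)}$.*

*Proof.* Let $g=d(\mu P_t)/d\nu$, and let $Q(x,y)$ be $\nu(x)$ times the jump rate. For a test function $F$ that is $1$-Lipschitz in Hamming distance,
$$\Big|\frac d{dt}\int F\,d(\mu P_t)\Big|\le\frac12\sum_{x,y}Q(x,y)|g(x)-g(y)|\le\Big(-\frac N2\,\frac d{dt}KL(\mu P_t\|\nu)\Big)^{1/2}.$$
The last step uses Cauchy–Schwarz and $(p-q)^2\le\frac{p+q}2(p-q)\log\frac pq$. Integrate in time, and apply Cauchy–Schwarz and Kantorovich duality. ∎

## B Counting Bound

**Lemma 4.** *Let $\pi$ be any random bijection, and let $\mu$ be the law of a uniformly chosen column of $\mathbf W_\pi$. Then*
$$\max_{\mathcal P}\sum_{S\in\mathcal P}\big[KL(\mu_S\|U)-R(|S|-1)\big]=o(c).$$

*Proof.* Fix $M$ and $\epsilon>0$. Let $T$ be the union of the blocks with more than $M$ elements. There are at most $c^{|T|}$ choices of $\pi$ on $T$, so the rows of $\mathbf W_\pi$ in $T$ have density at most $c^{|T|}$ with respect to $U$. Superadditivity and convexity give $f\sum_{S\subseteq T}KL(\mu_S\|U)\le|T|\log c$, where the sum runs over these blocks. They therefore contribute at most $Rc/M+o(c)$.

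For $k\le M$, call a $k$-tuple of distinct rows of $\mathbf W$ atypical if the empirical law of its $f$ columns has divergence more than $R(k-1)+\epsilon$ from $U$. By the method of types, the expected number of atypical tuples is at most
$$c^k(f+1)^{2^k}e^{-f(R(k-1)+\epsilon)}=o(c).$$
The law $\mu_S$ is the expected empirical law of the tuple assigned to $S$. By convexity, the small blocks contribute at most $\epsilon c+o(c)$. Let $M\to\infty$ and $\epsilon\to0$. ∎

Since $\mathrm{TC}_\mu(S)\le KL(\mu_S\|U)$, we have $\mathrm{ex}_R(\mu)=o(c)$. If the dictionary can be shuffled into $\mathbf X$, then $\bar d(\mu,\nu)\to0$ for some $\pi$. By (2), this proves necessity in Theorem 1.

## C Shuffling Theorem

We prove a more general statement, whose case $m=0$ is sufficiency in Theorem 1. Write $\mathrm{Ber}(\mathbf x)$ for the product law on signs with mean vector $\mathbf x$.

**Proposition 1.** *Let $0\le m<1$ and $r=R-\phi(m)>0$. Let $\nu$ be local, with $\sum_v|\mathbb E_\nu s_v-m|=o(c)$ and $\mathrm{ex}_r(\nu)=o(c)$. Let $\mathbf\Xi$ be a deterministic sign matrix whose rows $\xi_v$ satisfy*
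$$KL\Big(\frac1c\sum_v\mathrm{Ber}(m\xi_v)\,\Big\|\,U\Big)=o(f).\tag{3}$$
*Then the dictionary can be shuffled into $\mathbf\Xi\odot\mathbf X$, where $\mathbf X\sim\nu^{\otimes f}$.*

We add a little noise to the target, permute its rows at random, and show that the result is close to uniform. The main step is to show that the row of one vertex does not help to locate the rows of its neighbors.

**Preparation.** Fix $0<\eta<\frac12$. Approximate $\nu$ by a $\Delta$-local field, correct each mean to $m$ using one private source per vertex, and make the replacement of Lemma 2. By (2), if the first approximation is fine enough, the result is within distance $\eta$ of $\nu$ for large $c$. It is still $\Delta$-local for some constant $\Delta$. Write $u\sim v$ if two distinct vertices share a source. This *dependency graph* has degrees at most $\Delta^2$.

Let $X$ consist of $f$ independent columns $X^a$ of this field, multiplied entrywise by $\mathbf\Xi$. Obtain $Y$ by flipping each entry with probability $\eta$. Every row $Y_v$ has entropy $f\log2-b$, where $b=f\phi((1-2\eta)m)$. Put $\ell=\log c-b\ge(r-o(1))f$. By Lemma 2, for large $c$ the rows satisfy
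$$\mathrm{TC}(Y_S)\le(1-\eta)\,\ell\,(|S|-1)\quad\text{for all nonempty }S.\tag{4}$$

In this appendix, $\pi$ is a uniform bijection independent of everything else. Define $Z$ by $Z_{\pi(v)}=Y_v$. By (3) and data processing, each row has $KL(Z_j\|U)=o(f)$. We will prove
$$KL(Z\|U)=o(cf).\tag{5}$$
Marton's inequality then couples $Z$ with $\mathbf W$ so that they differ in $o(cf)$ entries. Hence a permutation of $\mathbf W$ differs from the target in at most $(2\eta+o(1))cf$ entries in expectation. Letting $\eta\to0$ slowly proves the proposition.

Constants below depend only on $\eta$ and $\Delta$. For $T\subseteq V$, let $\pi_T$ be the restriction of $\pi$, and let $Z_{-T}$ be the rows of $Z$ outside $\pi(T)$. Let $\zeta_a=(X^a,X^a\circ\pi^{-1})$ be the noiseless column $a$ before and after shuffling. Define
$$g_a(u\mid T)=\mathbb E\max_j\mathbb P\big(\pi(u)=j\mid Z,\pi_T,\zeta_a\big),\qquad \mathcal I(T)=\mathsf I(Y_T;Z_{-T}\mid\pi_T).$$
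The guessing probability $g_a(u\mid T)$ increases with $T$.

**Lemma 5 (Closure).** *Every $T_0\subseteq V$ is contained in a deterministic set $T$ such that*
$$\mathsf H(\pi_T\mid Z)\le\mathsf H(\pi_{T_0}\mid Z)+cf^{3/4},\qquad \sum_{u\notin T}g_a(u\mid T)=O(cf^{-1/4})\ \text{ for all }a.$$

*Proof.* Choose $T\supseteq T_0$ to minimize $\mathsf H(\pi_T\mid Z)-f^{3/4}|T|$. This gives the first claim. It also gives $\mathsf H(\pi_S\mid Z,\pi_T)\ge f^{3/4}|S|$ for all $S$ disjoint from $T$.

Let $\Lambda_S$ be minus the logarithm of the posterior probability, given $Z$, of the true value of $\pi_S$. If $P$ is the probability mass function of $Y$, then
$$\Lambda_S=\log\sum_\sigma P(Y_\sigma)-\log\sum_{\sigma|_S=\mathrm{id}}P(Y_\sigma),$$
where $\sigma$ permutes rows. Because of the noise, changing one entry changes $\log P$ by at most $\log(1/\eta)$. So $\Lambda_S$ is a function of $O(cf)$ independent sources and flips, each of which changes it by $O(1)$.

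By McDiarmid's inequality and a union bound, there is an event $\mathcal E$ of probability at least $1-e^{-c}$ on which $|\Lambda_S-\mathbb E\Lambda_S|\le Cc\sqrt f$ for all $S$. On $\mathcal E$, for each $S$ disjoint from $T$, the true $\pi_S$ has posterior probability given $(Z,\pi_T)$ equal to
$$e^{\Lambda_T-\Lambda_{T\cup S}}\le\exp\big(-f^{3/4}|S|+2Cc\sqrt f\big).$$

Consider the optimal guesses of the values $\pi(u)$, $u\notin T$. For each of the at most $4^c$ values of $\zeta_a$, they are functions of $(Z,\pi_T)$. Thus the probability that $\mathcal E$ holds and at least $k$ guesses are correct is at most
$$4^c\,2^c\exp\big(-f^{3/4}k+2Cc\sqrt f\big).$$
This is below $e^{-c}$ for some $k=O(cf^{-1/4})$. The expected number of correct guesses is at most $k+2ce^{-c}$. ∎

**Lemma 6 (Hiding).** *Let $\partial T$ be the set of vertices outside $T$ that are adjacent to $T$ in the dependency graph. Then*
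$$\mathcal I(T)\le C\sum_{a=1}^f\sum_{u\in\partial T}g_a(u\mid T).$$

*Proof.* Let $O_a$ be column $a$ of $Z_{-T}$. Let $\mathcal C_a$ consist of $\pi_T$ and all other columns of $Z$. Since $Y^a$ is independent of $\mathcal C_a$, the chain rule gives
$$\mathcal I(T)\le\sum_a\mathsf I(Y^a_T;O_a\mid\mathcal C_a).$$
Fix $a$. Let $\omega$ be the sources of this column, and let $\mathcal S$ index those that feed both $T$ and its complement. Given $\omega_{\mathcal S}$, the vector $Y_T^a$ is independent of $(O_a,\mathcal C_a)$.

For $i\in\mathcal S$, replace $\omega_i$ by an independent copy. Call the new sources $\tilde\omega$ and the new noiseless column $\tilde X$. Put $\mathcal G_i=(\mathcal C_a,\tilde\omega,\tilde X\circ\pi^{-1})$. The source $\omega_i$ is independent of $(\mathcal G_i,\pi)$, and $\mathcal G_i$ contains all other sources of the column. Therefore
$$\mathsf I(Y_T^a;O_a\mid\mathcal C_a)\le\mathsf I(\omega_{\mathcal S};O_a\mid\mathcal C_a)\le\sum_{i\in\mathcal S}\mathsf I(\omega_i;O_a\mid\mathcal G_i).$$

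Let $Q$ be the product law obtained by applying the noise to $\tilde X\circ\pi^{-1}$ outside $\pi(T)$. It is determined by $\mathcal G_i$. Hence $\mathsf I(\omega_i;O_a\mid\mathcal G_i)$ is at most the expected $\chi^2$-divergence from $Q$ of the law of $O_a$ given $(\mathcal G_i,\omega_i)$.

Given $(\mathcal G_i,\omega_i)$, the set $D=\{u\notin T:X^a_u\ne\tilde X_u\}$ is known. It consists of at most $\Delta$ vertices, all fed by source $i$. The law of $O_a$ is a mixture, over $\pi$ given $\mathcal G_i$, of $Q$ with the coordinates in $\pi(D)$ reversed. The likelihood ratio of one reversed coordinate has mean $1$ and second moment at most $1/\eta$. So, with $\pi'$ a conditionally independent copy of $\pi$,
$$\chi^2\le\eta^{-\Delta}\,\mathbb P\big(\pi(D)\cap\pi'(D)\neq\emptyset\mid\mathcal G_i,\omega_i\big)\le\Delta\eta^{-\Delta}\sum_{u\in D}\max_j\mathbb P(\pi(u)=j\mid\mathcal G_i).$$

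Jointly with $\pi$, the data $\mathcal G_i$ have the same law as $(\mathcal C_a,\omega,X^a\circ\pi^{-1})$. Given $\mathcal C_a$ and $\zeta_a$, the sources say nothing more about $\pi$. Each maximum therefore has expectation at most $g_a(u\mid T)$. Enlarge $D$ to all vertices outside $T$ fed by source $i$, and sum over $i$. Each $u\in\partial T$ appears at most $\Delta$ times. ∎

**Closures are small.** Let $M=\lceil2/\eta\rceil$. Partition $V$ into $O(1)$ sets $V_i$ of *seeds*, such that seeds in the same set are more than $2M$ apart in the dependency graph. Let $T_i\supseteq V_i$ be given by Lemma 5, and put $e_i=|T_i\setminus V_i|$. We show that $\sum_ie_i=o(c)$.

Write $T=T_i$. Lemmas 5 and 6 give $\mathcal I(T)=o(cf)$. The set $J=\pi(T)$ has entropy at most $c\log 2$. Given $J$, the rows $Z_{-T}$ are independent of $\pi_T$. Hence
$$\mathsf H(Z\mid J)\le|T|f\log2+\mathsf H(Z_{-T}\mid J),\qquad \mathsf H(Z\mid\pi_T)=\mathsf H(Y_T)+\mathsf H(Z_{-T}\mid J)-\mathcal I(T).$$
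Subtracting gives
$$\mathsf I(\pi_T;Z)\le b|T|+\mathrm{TC}(Y_T)+o(cf).$$

Let $T$ have $k_i$ components in the dependency graph. They are independent, so (4) gives $\mathrm{TC}(Y_T)\le(1-\eta)\ell(|T|-k_i)$. Since $\mathsf H(\pi_T)\ge|T|\log c-c$,
$$\mathsf H(\pi_T\mid Z)\ge\ell\big[\eta|T|+(1-\eta)k_i\big]-o(cf).$$
If a component contains several seeds of $V_i$, it contains at least $M$ other vertices within distance $M$ of each. These sets are disjoint and avoid $V_i$. So $k_i\ge|V_i|-e_i/M$, and
$$\sum_i\mathsf H(\pi_{T_i}\mid Z)\ge\ell\Big(c+\frac\eta2\sum_ie_i\Big)-o(cf).\tag{6}$$

For an upper bound, let $L_j=\pi^{-1}(j)$. The sums $\sum_v\mathsf H(\pi(v)\mid Z)$ and $\sum_j\mathsf H(L_j\mid Z)$ are equal, because both add $-p\log p$ over the matrix $p_{vj}=\mathbb P(\pi(v)=j\mid Z)$. Also,
$$\mathsf H(L_j\mid Z)\le\mathsf H(L_j\mid Z_j)=\ell+KL(Z_j\|U)=\ell+o(f).$$
By Lemma 5 and subadditivity, the left side of (6) is at most $c\ell+o(cf)$. Thus $\sum_ie_i=o(c)$.

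**Proof of (5).** Each vertex is adjacent to at most one seed of $V_i$, and no two seeds of $V_i$ are adjacent. Lemmas 5 and 6 and the monotonicity of $g_a$ give
$$\sum_v\mathcal I(\{v\})\le C\sum_a\sum_i\sum_{u\notin V_i}g_a(u\mid T_i)\le Cf\sum_i\big(e_i+O(cf^{-1/4})\big)=o(cf).$$
Since $Y$ is independent of $\pi$,
$$\mathsf I(Z_j;Z_{<j})\le\mathsf I(L_j;L_{<j})+\mathsf I\big(Z_j;(Z_k)_{k\ne j}\mid L_j\big).$$
The first terms sum to $c\log c-\log c!\le c$. The second terms sum to $\sum_v\mathcal I(\{v\})$. Therefore
$$KL(Z\|U)=\sum_jKL(Z_j\|U)+\sum_j\mathsf I(Z_j;Z_{<j})=o(cf).\qquad∎$$

## D Optimal Value

One entry of $\mathbf W$ changes $\mathrm{agr}^*$ by at most $4/(cf)$, so $\mathrm{agr}^*$ concentrates around its mean. The objective of $\Phi$ is $4$-Lipschitz in $\bar d$. By Theorem 1, its value at any feasible local field is at most $\mathbb E\,\mathrm{agr}^*+o(1)$.

**Part 1.** Take a random column of an optimal $\mathbf W_\pi$ and multiply it by an independent fair sign. This field is centered and has objective $\mathbb E\,\mathrm{agr}^*$. Its excess is $o(c)$ by Lemma 4 and convexity. Lemma 2 gives a feasible field within distance $\eta+o(1)$. Let $\eta\to0$.

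**Part 2.** Delete $\epsilon c$ edges, and replace an optimizer of $\Phi$ by the product of its marginals on the remaining components. This field is feasible and local, and the objective drops by at most $2\epsilon$.

**Part 3.** We may assume that $R$ is small in terms of $d$. Note that $\Gamma\le1$.

For the upper bound, let $\nu$ be feasible. Put $J_{uv}=\max(\mathbb E_\nu s_us_v,0)$ on edges and zero elsewhere. The constraint for pairs and $\phi(x)\ge x^2/2$ give $J_{uv}\le\sqrt{2R}$. Moments of fair signs are dominated by Gaussian moments, so
$$\log\mathbb E_U\exp\Big(\sum_{uv\subseteq S}J_{uv}s_us_v\Big)\le-\frac12\log\det(\mathbf I-\mathbf J_S)\le\frac{\sum_{e\subseteq S}J_e^2}{2(1-d\sqrt{2R})}.$$
The variational formula for relative entropy now gives
$$R(|S|-1)\ge KL(\nu_S\|U)\ge\big(\tfrac12-O(\sqrt R)\big)\sum_{e\subseteq S}J_e^2 .$$
Thus the weights $(1-O(\sqrt R))J_e^2/(2R)$ lie in the forest polytope, and $\Phi\le\sqrt{2R}\,\Gamma+O(R)$.

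For the lower bound, let $x$ attain $\Gamma$. Take the zero-field Ising model with couplings $J_e=(1-C\sqrt R)\sqrt{2Rx_e}$. Since $\sum_uJ_{uv}\le\frac12$, heat-bath dynamics contracts $\bar d$ by $e^{-t/2}$, so this field is local.

Given all other spins, $s_v$ has mean $\tanh(\sum_uJ_{uv}s_u)=O(\sqrt R)$. Applying this to $v$ and its neighbors, for every $P\not\ni v$,
$$\mathbb E[s_v\mid s_P]=\sum_{u\in P}J_{uv}s_u+O(R).$$
Hence $\mathbb Es_us_v=J_{uv}+O(R)$, and
$$\mathsf I(s_v;s_P)=\mathbb E\,\phi(\mathbb E[s_v\mid s_P])=\frac12\sum_{u\in P}J_{uv}^2+O(R^{3/2}).$$
The implied constants depend only on $d$. Summing the $|S|-1$ nontrivial terms of the chain rule gives $\mathrm{TC}(S)\le R(|S|-1)$ if $C$ is large. The field is feasible, with objective $\sqrt{2R}\,\Gamma-O(R)$. ∎

## E The Plus Phase

Let $\nu_0$ be the zero-field Ising model on $G$, and let $\nu_-$ be the spin reversal of $\nu_+$. We use the following results for regular locally tree-like graphs and the regular tree.

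- **(I1)** For $B>0$, the Ising model on $G$ converges locally to the plus state with field $B$ on the tree (Dembo and Montanari, 2010). Letting $B\downarrow0$ slowly shows that $\nu^+$ exists.
- **(I2)** The mean edge correlation of $\nu_0$ tends to $\rho$ (Montanari et al., 2012, Lemma 3.1).
- **(I3)** A zero-field Gibbs measure on the tree with correlation $\rho$ across a given edge is a mixture of $\nu_+$ and $\nu_-$ (ibid., Lemma 3.2).
- **(I4)** Zero-field heat-bath dynamics on the tree, started from all plus spins, converges to $\nu_+$ (Liggett, 1985, Chapter IV). In particular, its magnetization $m_t$ tends to $m$.

Integrating (I2) in $\theta$ and using (1),
$$\frac{d\nu_0}{dU}(s)=\exp\Big(\theta\sum_{uv\in G}s_us_v-c\Big[\frac{d\theta\rho}2-R+o(1)\Big]\Big).\tag{7}$$

**Lemma 7.** *The field $\nu^+$ is local. For each fixed radius, its marginals on all but $o(c)$ balls converge to those of $\nu_+$. With $r=R-\phi(m)$, it satisfies $\mathrm{ex}_r(\nu^+)=o(c)$.*

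*Proof.* **Locality.** Let $\nu_t$ be the law at time $t$ of the zero-field dynamics on $G$ started from all plus spins. The same dynamics with field $B\to0$ is within distance $o(1)$ of $\nu_t$ and dominates $\nu^+$. For stochastically ordered laws, $\bar d$ is half the difference of mean magnetizations. Hence
$$\limsup\bar d(\nu^+,\nu_t)\le(m_t-m)/2.\tag{8}$$
With (I4), this proves the first two claims. By (7) and $B\to0$, we get $KL(\nu^+\|U)=cR+o(c)$, and so $\mathrm{TC}(V)=cr+o(c)$.

**Equal shares.** Order $V$ uniformly at random. Let $P_v$ be the set of predecessors of $v$, and let $x_v=\mathbb E\,\mathsf I(s_v;s_{P_v})$. The chain rule gives $\mathrm{TC}(S)\le\sum_{v\in S}x_v$, with equality for $S=V$. We claim that
$$\sum_v|x_v-r|=o(c).\tag{9}$$

Let $F_v$ be the conditional mean of $s_v$ when the spins of $P_v$ at distance less than $k$ are given and all spins at distance $k$ are set to $+1$. Monotonicity and the Markov property give $\mathbb E[s_v\mid s_{P_v}]\le F_v$. Since $F_v$ is increasing in the spins, $\mathbb EF_v$ is at most the mean of $s_v$ with plus boundary at distance $k$. On tree-like balls this mean tends to $m$ as $c\to\infty$ and then $k\to\infty$.

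In this double limit, the average over $v$ of $\mathbb E|F_v-\mathbb E[s_v\mid s_{P_v}]|$ therefore vanishes. Now
$$x_v=\mathbb E\,\phi(\mathbb E[s_v\mid s_{P_v}])-\phi(\mathbb Es_v).$$
For fixed $k$, local convergence shows that $\mathbb E\,\phi(F_v)$ has a common limit at all but $o(c)$ vertices. So the $x_v$ concentrate around their average, which proves (9).

**Gluing.** Applying (9) in a typical ball gives $\mathrm{TC}_{\nu_+}(S)\le r|S|$ for every finite subset $S$ of the tree. Any two finite nonempty subsets can be made to meet in exactly one vertex by an automorphism. To see this, identify a leaf of each convex hull and let the hulls extend in different directions.

Glue $k$ copies of $S$ successively in this way. Supermodularity gives $k\,\mathrm{TC}_{\nu_+}(S)\le r(k(|S|-1)+1)$. Letting $k\to\infty$,
$$\mathrm{TC}_{\nu_+}(S)\le r(|S|-1).\tag{10}$$

**Excess.** By (8), $\nu^+$ is within distance $\epsilon$ of a $\Delta$-local field in which vertices sharing a source are at bounded distance in $G$. For that field, splitting blocks into components of the dependency graph cannot decrease the sum defining the excess. Using (2) twice, we may restrict $\mathrm{ex}_r(\nu^+)$ to such connected blocks at a cost of $4c\,\mathsf h(\epsilon)$.

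Blocks with more than $M$ elements contribute at most $rc/M+o(c)$, by (9). The other blocks have bounded diameter and contribute at most $o(c)$, by local convergence and (10). Let $M\to\infty$ and $\epsilon\to0$. ∎

## F Embedding Theorem

**Lower bound.** Under (a), Lemma 7 and Theorem 1 give $\mathbb E\,\mathrm{agr}^*\ge\alpha\rho-o(1)$.

Under (b), we use the soft covering argument of Wyner (1975). Draw independent uniform sign vectors $\xi_1,\dots,\xi_K$, one per class, and put
$$L_k(\mathbf h)=\prod_{a=1}^f(1+m\,\xi_{ka}h_a).\tag{11}$$
Let $\mathbf h\sim\mathrm{Ber}(m\xi_1)$. By symmetry and Jensen's inequality, the expected divergence in (3) is
$$\mathbb E\log\frac1K\sum_kL_k(\mathbf h)\le\mathbb E\log\Big(1+\frac{L_1(\mathbf h)}K\Big).$$
This is $o(f)$, because $\log L_1(\mathbf h)$ has mean $f\phi(m)\le\log K+o(f)$ and variance $O(f)$. So some choice of signs satisfies (3), and Proposition 1 applies. The signs cancel on every edge, which gives the same lower bound.

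**Upper bound.** Let $\pi$ be any choice of assignment. Let $\mathbf\Xi$ be any random sign matrix of the form allowed in the theorem, and put $\mathbf H'=\mathbf\Xi\odot\mathbf W_\pi$. The density of $\mathbf H'$ with respect to $U$ is at most $c!$ under (a), and at most $c!\,2^{Kf}$ under (b). Both are at most $e^{cf(R+o(1))}$. By (7),
$$0\le KL\big(\mathbf H'\,\|\,\nu_0^{\otimes f}\big)\le cf\Big[\frac{d\theta}2\Big(\rho-\frac{\mathbb E\,\mathrm{agr}(\mathbf W_\pi)}\alpha\Big)+o(1)\Big].\tag{12}$$
Together with concentration, this gives $\mathrm{agr}^*\to\alpha\rho$. For a near-minimizer, the divergence in (12) is $o(cf)$.

**Magnetization.** We choose $\mathbf\Xi$ so that the average entry of $\mathbf H'$ has expectation at least $m-o(1)$. If $m=0$, take all signs to be $1$. The sum of the entries does not depend on $\pi$, so its mean is zero.

Otherwise, let $\xi_{ka}$ be the sign of the sum of column $a$ of $\mathbf W_\pi$ over class $k$. Consider the spins of $\mathbf W_\pi$ around a random vertex in a random column, identifying balls with the tree by a random rooted isomorphism. Let $\bar\nu$ be a subsequential limit. Its edge correlation is $\rho$.

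The law $\bar\nu$ is a Gibbs measure. To see this, fix a radius and split the balls of that radius into $O(1)$ families of disjoint, nonadjacent balls. Given the spins outside one family, $\nu_0^{\otimes f}$ is a product over balls and columns. By the chain rule and superadditivity, the conditional divergences in these balls sum to $o(cf)$. By convexity and Pinsker's inequality, $\bar\nu$ has the Ising conditional law in every ball given its boundary. By (I3), it is a mixture of $\nu_+$ and $\nu_-$.

Let $M_{va}$ be the average of column $a$ over the ball of radius $D$ around $v$. Correlations under $\nu_\pm$ decay with distance. So, as $c\to\infty$ and then $D\to\infty$, the average of $\big||M_{va}|-m\big|$ vanishes in expectation. So does the fraction of edges and columns on which $M_{va}$ changes sign.

By expansion, the sign of $M_{va}$ is constant on each class and column, apart from a vanishing fraction of entries. The class sums of $M_{va}$ equal the class sums of the spins, up to a total error $o(cf)$ from balls that are not trees. The average absolute class magnetization therefore has expectation at least $m-o(1)$, as required.

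**Coupling.** Run the zero-field dynamics on all columns of $\mathbf H'$ for time $t$. By (12) and Lemma 3, the result is within distance $o(1)$ of $\mathbf H'$. Its mean entry is thus at least $m-o(1)$, and it is dominated by $\nu_t^{\otimes f}$. With (8),
$$\limsup\bar d\big(\mathbf H',(\nu^+)^{\otimes f}\big)\le m_t-m.$$
Let $t\to\infty$. ∎

## G Generalization to the Linear Downstream Task

Let $\mathbf H=\mathbf W_\pi$ be a near-minimizer, and let $\mathbf H'=\mathbf\Xi\odot\mathbf H$ be as in Theorem 2. Put $\mathcal J=\log K-\mathcal L_{\rm lin}(\mathbf H)\ge0$. We show that $\mathcal J\ge f\phi(m)-o_P(f)$ and $\mathbb E\mathcal J\le f\phi(m)+o(f)$. Together these give $\mathcal J/f\to\phi(m)$ in probability, which is Corollary 3.

**Lower bound.** Assume $m>0$, and define $L_k$ by (11) using the class signs in $\mathbf\Xi$. Each $\log L_k$ is affine on $\{\pm1\}^f$, so these functions are the logits of a linear probe. Therefore
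$$\mathcal J\ge\frac1c\sum_v\log L_{y(v)}(\mathbf h_v)-\frac1c\sum_j\log\frac1K\sum_kL_k(\mathbf w_j).$$
The first term is $f\phi(m)+o_P(f)$, because the average entry of $\mathbf H'$ tends to $m$ in probability.

For fixed signs, $\prod_j\frac1K\sum_kL_k(\mathbf w_j)$ has expectation $1$. Apply Markov's inequality and a union bound over the $2^{Kf}$ choices of signs. With probability at least $1-e^{-c}$, the subtracted term is at most $1+Kf\log2/c=o(f)$.

**Discretizing the probe.** Let a probe have logits $z_k(\mathbf h)$ and probabilities $Q(k\mid\mathbf h)$. Put $\gamma_k=\max_{k'}z_{k'}-z_k$ and $N=\lceil\log K\rceil$, and define
$$\hat Q(k\mid\mathbf h)\propto\exp\big(-\min(\lfloor\gamma_k\rfloor,N)\big).$$
Each weight is at least $e^{-\gamma_k}$, and their sum is at most $(e+1)\sum_ke^{-\gamma_k}$. Hence $Q\le4\hat Q$.

On $\{\pm1\}^f$, the function $\hat Q$ is determined by the signs of $z_{k'}(\mathbf h)-z_k(\mathbf h)-i$ for $1\le i\le N$. These are $e^{O(f)}$ affine functions of $K(f+1)$ parameters. Counting faces of the hyperplane arrangement gives $e^{O(Kf^2)}$ possibilities for $\hat Q$.

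Choose a probe within $1$ of the optimum, and put $\Theta=(\hat Q,\mathbf\Xi)$. Since $\kappa<R$, we have $\mathsf H(\Theta)=o(cf)$.

**Upper bound.** If the label and the vector $\mathbf h$ are independent and uniform, then $K\hat Q$ has mean $1$. Apply the variational formula for relative entropy, conditionally on $\Theta$, to the pair $(y(v),\mathbf h_v)$ at a uniform vertex. This gives
$$\mathbb E\mathcal J\le O(1)+f\log2-\frac1c\sum_v\mathsf H(\mathbf h_v\mid\Theta).\tag{13}$$

Fix $0<\epsilon<\frac12$. By Theorem 2 and Lemma 7, we can couple $\mathbf H'$ within distance $\epsilon$ to a matrix $X$ whose columns are independent copies of a $\Delta$-local field with all means $m$. Since $\Theta$ determines the signs,
$$\mathsf H(\mathbf h_v\mid\Theta)=\mathsf H(\mathbf h'_v\mid\Theta)\ge\mathsf H(X_v)-\mathsf I(X_v;\Theta)-\mathsf H(X_v\mid\mathbf h_v').$$
Here $\mathsf H(X_v)=f(\log2-\phi(m))$. The rows of $X$ split into at most $\Delta^2+1$ families, each consisting of independent rows. So $\sum_v\mathsf I(X_v;\Theta)\le(\Delta^2+1)\mathsf H(\Theta)=o(cf)$. By Fano's inequality, the last terms sum to at most $cf\,\mathsf h(\epsilon)$.

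Substituting into (13) gives $\mathbb E\mathcal J\le f(\phi(m)+\mathsf h(\epsilon)+o(1))$. Let $\epsilon\to0$. ∎
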